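\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\K}{\mathbb{K}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\oo}{\mathsf{o}}
\newcommand{\Eval}{\mathsf{Eval}}
\newcommand{\head}[1]{\smallskip\noindent{\bf #1}}

\newtheorem{Def}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{Coro}{Corollary}
\newtheorem{Prop}{Proposition}

\title{Composition and Change of Basis: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bostan, Salvy and Schost studied the $n\times n$ coefficient matrix of a
series $u(x)v(t)f(g(x)h(t))$ in characteristic zero, where $g$ and $h$ are
built by fixed sequences of elementary operations. Under non-degeneracy
conditions, and once $f,u,v$ are expanded, this matrix and its inverse can
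be applied to a vector for the price of $O(1)$ polynomial products, or
$O(\log n)$ if the sequences contain exponentials or logarithms. We give a
short proof of this theorem. One induction treats composition together
with its transpose, and one Toeplitz identity supplies the inverses.
\end{abstract}

\noindent{\bf Keywords:} Power series composition, basis conversion,
Toeplitz matrices.

\section{Introduction}

Converting a polynomial of degree less than $n$ from one basis to another
is a matrix-vector product, of quadratic cost in general. For many
classical bases, such as those of Hermite, Laguerre and Jacobi, Bostan,
Salvy and Schost~\cite{BSS} showed that a bounded number of polynomial
multiplications is enough, in either direction. These conversions are
instances of their main theorem~\cite[Theorem~3]{BSS}. The purpose of this
article is to prove that theorem more simply, with the same hypotheses and
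the same bounds. It appears below as Theorem~\ref{thm:main}.

\head{Composition.}
Let $\K$ be a field of characteristic zero. To $g\in\K[[x]]$ we attach the
matrix
\[
C_n(g)=\big([x^i]\,g^j\big)_{0\le i,j<n},
\]
where $[x^i]$ extracts the coefficient of $x^i$. It represents the map
$A\mapsto A(g)\bmod x^n$ on polynomials of degree less than $n$. The series
of interest are obtained from $x$ by a fixed \emph{composition sequence} of
affine maps, powers, reciprocals, roots, exponentials and logarithms.

Costs count operations in $\K$, and $\M(n)\ge n$ bounds the cost of a
product of two polynomials of degree less than $n$. As
in~\cite[Chap.~8]{GG}, $\M(n)/n$ is non-decreasing and
$\M(kn)\le k^2\M(n)$. The target is $O(\M(n))$ for sequences without
exponential or logarithm, and $O(\M(n)\log n)$ for the others.

\head{Change of basis.}
When $g(0)h(0)=0$, the coefficient matrix of $u(x)v(t)f(g(x)h(t))$ is a
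product of $C_n(g)$, the transpose $C_n(h)^\top$, a diagonal matrix and two
Toeplitz matrices (\S\ref{sec:basis}). To apply this product and its
inverse, one needs four maps: composition, its transpose, and the inverses
of both. This is where the work lies.

\head{Inversion.}
Our proof rests on the following observation. Let $J$ be the matrix that
reverses the order of coordinates. If $g(0)=0$, then
\[
J\,C_n(g)^\top J\,C_n(g)\quad\text{is a lower triangular Toeplitz matrix.}
\]
If moreover $g'(0)\ne0$, inverting $C_n(g)$ thus amounts to transposing it
and dividing by one power series, however $g$ was built. We use this twice:
for the inverse in the main theorem, and to deduce the case of the
logarithm from that of the exponential. The transposes themselves need
almost no work, since our formulas are made of Toeplitz and diagonal
matrices and of a single Vandermonde matrix.

\head{Previous work.}
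The only earlier proof of the full theorem that we know is the original
one. We keep from it the factorization of \S\ref{sec:basis}, the link
between the exponential and a Vandermonde matrix, and the elementary
identities of \S\ref{ssec:seq}, which are matrix forms of its
``associativity rules''. All of these are proved again here. The formula
for the shift is due to Aho, Steiglitz and Ullman~\cite{ASU}, and the
chaining of such rules goes back to Pan~\cite{Pan}. Fast algorithms related
to the exponential and the logarithm were given by Gerhard~\cite{Gerhard}.

The following parts of the proof in~\cite{BSS} are no longer needed.
\begin{itemize}
\item The construction of a second composition sequence, for the
compositional inverse, and the verification that it is defined and correct
(Lemmas~2--5 there).
\item The computation of all intermediate series, with its precision
analysis (Lemma~1), and Newton iteration for exponentials and logarithms.
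\item The algorithm for the logarithm, which relies on transposed
interpolation (Proposition~1).
\item The transposition step (Theorem~4), which takes either the
transposition principle, with its restriction on the model of computation,
or seven transposed rules.
\end{itemize}

Reducing an inverse to a transpose is an old idea. Canny, Kaltofen and
Lakshman~\cite{CKL} used it for Vandermonde matrices, and Bostan, Salvy and
Schost~\cite{BSS2} for orthogonal polynomials. Closest to our argument is
Shoup's reduction of inverse modular composition to transposed composition
and a Hankel system~\cite{Shoup}; see~\cite[\S1.4.2]{NSSV}. A general Hankel
solver would cost $O(\M(n)\log n)$, which is too much here. We apply
Shoup's idea to the linear form $[x^{n-1}]$, for which the system is
triangular. The resulting identity is also a relative of Lagrange inversion
in matrix form~\cite{Jabotinsky,LMMPS}. Our contribution is its use to
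shorten the proof, not the identity itself.

Kinoshita and Li~\cite{KL} have since shown that composition and its
transpose cost $O(\M(n)\log n)$ for arbitrary series. This does not give
the bound $O(\M(n))$, and our proof does not use it.

\head{Note on conventions.}
Throughout, $\K$ has characteristic zero and $n\ge2$. As in~\cite{BSS},
composition sequences are fixed, and implied constants may depend on them.
Rows and columns are numbered from~$0$. Matrices are $n\times n$ unless
otherwise indicated, and we write $C(g)$ for $C_n(g)$.

\section{Composition}\label{sec:compose}

We introduce a notion of fast matrix that is invariant under transposition.
We show that it passes from $C(g)$ to its inverse when $g'(0)\neq0$, and
then that it is preserved along a composition sequence.

\subsection{Basic Subroutines}

Only two classical results are taken for granted.
\begin{itemize}
\item[(N)] \emph{Newton iteration}~\cite{Brent},~\cite[Chap.~9]{GG}. From
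$w\bmod x^n$, with $w(0)\ne0$, one computes $1/w\bmod x^n$ in time
$O(\M(n))$. If $w(0)=1$ and $k\ge1$ is fixed, the same holds for the $k$th
root of $w$ with constant term~$1$.
\item[(E)] \emph{Multipoint evaluation}~\cite[Chap.~10]{GG}. A polynomial
of degree less than $n$ can be evaluated at $n$ points of $\K$ in time
$O(\M(n)\log n)$.
\end{itemize}

\head{Fast matrices.}
Let $\tau(n)$ be one of the two functions $\M(n)$ and $\M(n)\log n$.

\begin{Def}
A matrix $A_n$, depending on $n$ and having $O(n)$ rows and columns, is
\emph{fast} if each of the maps $a\mapsto A_na$ and $b\mapsto A_n^\top b$
can be computed in time $O(\tau(n))$, all precomputations included. A
series $g$ is \emph{fast} if $C_n(g)$ is.
\end{Def}

Transposes of fast matrices are fast, and so are products and side-by-side
concatenations of a fixed number of them. A matrix formed by selecting rows
and columns of a fast matrix, in a prescribed order, is fast: pad the input
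with zeros and discard the unwanted outputs. Since $\tau(kn)=O(\tau(n))$
for fixed $k$, we may replace $n$ by any size in $O(n)$. Finally, any one
row or column of a fast matrix is obtained in time $O(\tau(n))$, as a
product with a unit vector.

\head{Diagonal and Toeplitz matrices.}
For $w=\sum_{i\ge0}w_ix^i$, put $w_i=0$ for $i<0$ and
\[
D(w)=\operatorname{diag}(w_0,\dots,w_{n-1}),\qquad
L(w)=(w_{i-j})_{0\le i,j<n}.
\]
The matrix $L(w)$ represents multiplication by $w$ modulo $x^n$. It
satisfies
\begin{equation}\label{eq:L}
L(w)^\top=J\,L(w)\,J,\qquad\text{and}\qquad
L(w)^{-1}=L(1/w)\ \text{ if } w(0)\ne0 .
\end{equation}
Suppose that $w\bmod x^n$ can be computed in time $O(\tau(n))$; here $w$
may depend on $n$. Then $D(w)$ and $L(w)$ are fast, and by~(N) so is
$L(w)^{-1}$ when $w(0)\ne0$.

\head{Affine maps.}
For $\lambda,a\in\K$, the binomial formula reads
\[
\frac{(\lambda g+a)^j}{j!}
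=\sum_{k\le j}g^k\,\frac{\lambda^k}{k!}\,\frac{a^{j-k}}{(j-k)!}.
\]
Column by column, this says that
\begin{equation}\label{eq:affine}
C(\lambda g+a)=C(g)\,S_{\lambda,a},\qquad
S_{\lambda,a}=D(e^{\lambda x})\,L(e^{ax})^\top
\operatorname{diag}(0!,\dots,(n-1)!).
\end{equation}
The coefficients defining the three factors of $S_{\lambda,a}$ cost $O(n)$
operations, so $S_{\lambda,a}$ is fast. Hence $\lambda g+a$ is fast
whenever $g$ is.

\subsection{Inverse map}

\begin{theorem}[Inverse]\label{thm:inverse}
If $g$ is fast and $g'(0)\ne0$, then $C(g)$ is invertible and $C(g)^{-1}$
is fast.
\end{theorem}

\begin{proof}
Assume first that $g(0)=0$, and write $C=C(g)$. The $(j,k)$ entry of
$JC^\top JC$ is
\[
\sum_{i<n}\big([x^{n-1-i}]\,g^{n-1-j}\big)\big([x^i]\,g^k\big)
=[x^{n-1}]\,g^{\,n-1-(j-k)} .
\]
It depends only on $j-k$, and it vanishes for $j<k$ because $x^n$ divides
$g^n$. Therefore
\begin{equation}\label{eq:key}
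JC^\top JC=L(w),\qquad
w=\sum_{d<n}\big([x^{n-1}]\,g^{n-1-d}\big)\,x^d .
\end{equation}
The coefficients of $w$ are the last row of $C$ read backwards, so they are
obtained in time $O(\tau(n))$. Since $w(0)=g'(0)^{n-1}\ne0$, the matrix $C$
is invertible, and $C^{-1}=L(w)^{-1}JC^\top J$ is a product of fast
matrices.

In general, let $a=g(0)$. The first case applies to the fast series $g-a$,
and~\eqref{eq:affine} gives $C(g)^{-1}=S_{1,-a}\,C(g-a)^{-1}$.
\end{proof}

The theorem lets us treat the exponential and the logarithm together.

\begin{Prop}\label{prop:exp}
For $\tau(n)=\M(n)\log n$, the matrix $E=C(e^x-1)$ is invertible, and both
$E$ and $E^{-1}$ are fast.
\end{Prop}

\begin{proof}
By~\eqref{eq:affine} and Theorem~\ref{thm:inverse}, it is enough to show
that $e^x$ is fast. We have $C(e^x)=D(e^x)\,V$, where $V=(j^i)_{0\le i,j<n}$
and $0^0=1$. The vector $V^\top b$ lists the values of $\sum_i b_ix^i$ at
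$0,\dots,n-1$, so~(E) computes it. The vector $Va$ lists the first $n$
coefficients of
\[
\sum_{j<n}\frac{a_j}{1-jx}.
\]
Add these fractions in pairs along a balanced binary tree. A sum of $m$ of
them has numerator and denominator of degree at most $m$, so each of the
$O(\log n)$ levels costs $O(\M(n))$. The final denominator has constant
term~$1$, and~(N) expands the quotient.
\end{proof}

\subsection{Composition sequences}\label{ssec:seq}

Table~\ref{tab:ops} lists the operations of~\cite{BSS}, with addition of a
constant and multiplication by a constant merged into one line.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
Operation & Image of $g$ & Condition\\
\hline
affine map & $\lambda g+a$ & $\lambda\in\K^*$, $a\in\K$\\
power & $g^k$ & $k\ge1$\\
reciprocal & $1/g$ & $g(0)\ne0$\\
root & $\alpha x^r s^{1/k}$ &
  $g=\alpha^kx^{rk}s$, \ $s(0)=1$, $\alpha\in\K^*$, $k\ge1$, $r\ge0$\\
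exponential & $e^g-1$ & $g(0)=0$\\
logarithm & $\log(1+g)$ & $g(0)=0$\\
\hline
\end{tabular}
\caption{Operations on $g\in\K[[x]]$. The root $s^{1/k}$ has constant
term~$1$.}
\label{tab:ops}
\end{table}

\begin{Def}
A \emph{composition sequence} $\oo$ is a finite list of these operations
that can be applied one after the other, starting from $x$. Its
\emph{output} is the last series obtained. We set $\T_\oo(n)=\M(n)\log n$
if $\oo$ contains an exponential or a logarithm, and $\T_\oo(n)=\M(n)$ if
it does not.
\end{Def}

\begin{theorem}[Composition]\label{thm:comp}
The output of a composition sequence $\oo$ is fast for $\tau=\T_\oo$.
\end{theorem}

\begin{proof}
The series $x$ is fast, since $C(x)$ is the identity. By induction, it
remains to show that the image $h$ of a fast series $g$ under one operation
of $\oo$ is fast. Affine maps are covered by~\eqref{eq:affine}.

\head{Power.}
As $h^j=g^{kj}$, the matrix $C_n(h)$ is a submatrix of $C_{kn}(g)$.

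\head{Reciprocal.}
As $h^j=g^{n-1-j}/g^{n-1}$, we have $C(h)=L(g^{n-1})^{-1}\,C(g)\,J$. The
first factor is fast because $g^{n-1}\bmod x^n$ is the last column of
$C(g)$.

\head{Root.}
Column~$1$ of $C_{n+rk}(g)$ gives $s\bmod x^n$, and then~(N) gives
$h\bmod x^n$. So $L(h)$ is fast. As $h^{kq+i}=h^ig^q$ for $0\le i<k$, the
matrix $C(h)$ is a selection of columns of the fast matrix
\[
\big(\,C(g)\ \big|\ L(h)\,C(g)\ \big|\ \cdots\ \big|\
L(h)^{k-1}C(g)\,\big).
\]

\head{Exponential and logarithm.}
Here $\tau(n)=\M(n)\log n$, so Proposition~\ref{prop:exp} applies. For any
series $y$ with $y(0)=0$, we may substitute $y$ for $x$ in the congruence
$(e^x-1)^j\equiv\sum_{i<n}E_{i,j}\,x^i \pmod{x^n}$. This gives
$C(e^y-1)=C(y)\,E$. If $h=e^g-1$, take $y=g$ to get $C(h)=C(g)\,E$. If
$h=\log(1+g)$, take $y=h$ to get $C(h)=C(g)\,E^{-1}$.
\end{proof}

\section{Change of Basis}\label{sec:basis}

\subsection{Main Theorem}

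For $\F=\sum_{j\ge0}\xi_j(x)\,t^j$ in $\K[[x,t]]$, let $\Eval_n(.,\F,t)$ be
the linear map
\[
(a_0,\dots,a_{n-1})\mapsto\sum_{j<n}a_j\,\xi_j(x)\bmod x^n .
\]
Its matrix is $\big([x^it^j]\,\F\big)_{0\le i,j<n}$. The next statement is
Theorem~3 of~\cite{BSS}.

\begin{theorem}[Main theorem]\label{thm:main}
Let $\K$ have characteristic zero and let $f,g,h,u,v\in\K[[z]]$. Assume
that
\begin{itemize}
\item $g$ and $h$ are the outputs of fixed composition sequences $\oo_g$
and $\oo_h$;
\item the first $n$ coefficients of $f$, $u$ and $v$ can be computed in
time $\T(n)$;
\item $g(0)h(0)=0$ and $g'(0)\,h'(0)\,u(0)\,v(0)\ne0$;
\item no coefficient of $f$ vanishes.
\end{itemize}
Then $\F=u(x)\,v(t)\,f\big(g(x)h(t)\big)$ is a well-defined element of
$\K[[x,t]]$ and the map $\Eval_n(.,\F,t)$ is invertible. Both this map and
its inverse can be computed in time
$O(\T(n)+\T_{\oo_g}(n)+\T_{\oo_h}(n))$.
\end{theorem}

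\begin{proof}
With $f=\sum_kf_kz^k$, we have
\[
\F=\sum_{k\ge0}\big(u(x)g(x)^k\big)\,f_k\,\big(v(t)h(t)^k\big).
\]
The $k$th term is divisible by $x^k$ if $g(0)=0$, and by $t^k$ if $h(0)=0$.
So the sum is well defined, and only the terms with $k<n$ contribute to
$[x^it^j]\,\F$ for $i,j<n$. The first $n$ coefficients of $ug^k$ form
column $k$ of $L(u)C(g)$, and those of $vh^k$ form column $k$ of
$L(v)C(h)$. The matrix of $\Eval_n(.,\F,t)$ is therefore
\[
L(u)\;C(g)\;D(f)\;C(h)^\top L(v)^\top .
\]
The factors $L(u)$, $D(f)$ and $L(v)^\top$ are invertible by hypothesis.
By~\eqref{eq:L} and~(N), they and their inverses can be applied in time
$O(\T(n)+\M(n))$. By Theorems~\ref{thm:comp} and~\ref{thm:inverse}, the
factors $C(g)$ and $C(h)^\top$ are invertible too, and they and their
inverses can be applied in time $O(\T_{\oo_g}(n))$ and $O(\T_{\oo_h}(n))$
respectively.
\end{proof}

\subsection{Polynomial bases}

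\begin{Coro}\label{coro}
Under the hypotheses of Theorem~\ref{thm:main}, suppose that
$\F=\sum_jP_j(x)\,t^j$, where $P_j$ is a polynomial of degree $j$. Then
both conversions between the bases $(P_j)_{j<n}$ and $(x^j)_{j<n}$ take
time $O(\T(n)+\T_{\oo_g}(n)+\T_{\oo_h}(n))$.
\end{Coro}

Indeed, truncation modulo $x^n$ does not alter $P_0,\dots,P_{n-1}$, so the
two conversions are $\Eval_n(.,\F,t)$ and its inverse.

\section{Applications}

Since the statement is unchanged, so are its applications, for which we
refer to~\cite[\S4]{BSS}. What changes is the algorithm for the inverse
conversion. As an illustration, take
\[
h=\frac{x}{(1+x)^2}=\frac14-\frac14\Big(1-\frac2{1+x}\Big)^2,
\]
which up to a factor $2$ is the series needed for the Jacobi polynomials.
Reversing its composition sequence introduces a square root, whereas
Theorem~\ref{thm:inverse} uses only $h$ itself. For $n=4$ and $C=C(h)$,
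identity~\eqref{eq:key} reads
\[
\underbrace{\begin{pmatrix}1&0&0&0\\-4&1&0&0\\3&-2&1&0\\0&0&0&1
\end{pmatrix}}_{JC^\top J}
\underbrace{\begin{pmatrix}1&0&0&0\\0&1&0&0\\0&-2&1&0\\0&3&-4&1
\end{pmatrix}}_{C}
=\begin{pmatrix}1&0&0&0\\-4&1&0&0\\3&-4&1&0\\0&3&-4&1\end{pmatrix}.
\]
To solve $Ca=b$, one computes $JC^\top Jb$ and divides it by
$w=1-4x+3x^2$ modulo $x^4$.

\section{Discussion}

The proof of Theorem~\ref{thm:main} uses composition sequences only to know
that $g$ and $h$ are fast. A new operation may thus be added to
Table~\ref{tab:ops} as soon as it preserves fast series, and no rule for
its inverse has to be supplied. Likewise, with the algorithms of Kinoshita
and Li~\cite[Theorems~1 and~6]{KL}, and under their regularity assumption
on $\M$, every series whose first $n$ terms can be computed in time
$O(\M(n)\log n)$ is fast for $\tau(n)=\M(n)\log n$. We do not know how to
characterize the series that are fast for $\tau(n)=\M(n)$.

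\end{document}
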